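# A converse theorem for submanifold density estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel density estimator on $\mathbb R^N$ that is normalized for dimension $n$ has mean squared error $O(m^{-4/(n+4)})$ when the $m$ data points come from a smooth density on a smooth $n$-dimensional submanifold. We show that this rate itself forces a manifold structure. For an arbitrary distribution, almost all points at which the rate holds, with a positive limit, lie on countably many $n$-dimensional $C^2$ submanifolds, and the density agrees there with countably many $C^2$ functions. The constant in the rate may depend on the point, and nothing is assumed about the rest of the distribution. For $0<s<2$, the rate $m^{-2s/(n+2s)}$ forces submanifolds of class $C^{1,s/2}$. These smoothness classes are exact. In the language of geometric measure theory, the result is a second-order version of Preiss's density theorem.

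## 1 Introduction: Convergence rates and the manifold hypothesis

Let $q_1,\dots,q_m$ be an independent sample from a probability measure $\mu$ on $\mathbb R^N$. Ozakin and Gray [20] studied the estimator

$$\hat f_m(p)=\frac1m\sum_{j=1}^m\frac1{h_m^n}K\left(\frac{|q_j-p|}{h_m}\right),\tag{1}$$

which uses ambient distances but an $n$-dimensional normalization. They showed that if $\mu$ has a twice differentiable density $f$ on a smooth $n$-dimensional submanifold, and $h_m$ is proportional to $m^{-1/(n+4)}$, then

$$\mathrm E\big[(\hat f_m(p)-f(p))^2\big]=O\big(m^{-4/(n+4)}\big).\tag{2}$$

They closed by pointing out that a generic data set will hardly lie on a smooth manifold, and by suggesting that their requirements could be weakened. Formula (1) makes sense for every $\mu$, so one can ask which distributions really enjoy (2). We show that, up to null sets and countable unions, the smoothness assumptions are necessary.

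**Rectifiable sets.** Write $\mathcal H^n$ for $n$-dimensional Hausdorff measure and $\omega_n=\pi^{n/2}/\Gamma(1+n/2)$. A set is *rectifiable of class* $C^{1,\gamma}$ (or $C^1$, or $C^2$) if countably many $n$-dimensional submanifolds of that class cover it up to an $\mathcal H^n$-null set. This is the natural notion for a pointwise statement like (2), which is unaffected at almost every point by boundaries, corners and crossings.

**Previous work.** The statistical literature on (1) and its variants gives sufficient conditions. These cover manifolds of finite smoothness [4, 9], measures of given volume dimension [15], and rectifiable sets [6, 14]. Kendrick [14] obtains pointwise rates by assuming that the rescalings of $\mu$ approach a tangent plane at a given speed. Converse, or *maxiset*, theorems for kernel estimators, such as [5], concern a function on a known flat domain.

The closest results belong to geometric measure theory. Suppose that $\lim_{r\to0}r^{-n}\mu(B(p,r))$ exists and is positive and finite $\mu$-almost everywhere. Marstrand [17] proved that $n$ is an integer, and Preiss [21] proved that $\mu$ is carried by countably many $C^1$ submanifolds of dimension $n$. David, Kenig and Toro [7] and Preiss, Tolsa and Toro [22] assume a power rate of convergence that is locally uniform over the *entire support*. They conclude that the support is a $C^{1,\gamma}$ manifold, for some $\gamma>0$, outside a closed null set. Known pointwise criteria for higher-order rectifiability [1, 8, 12, 16, 23] assume closeness to planes, paraboloids or polynomial graphs, or a bound on discrete curvatures. An analogue of our result, with mean curvature in place of bias, is Menne's theorem that integral varifolds of locally bounded first variation are $C^2$-rectifiable [19].

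**This paper.** We assume only a pointwise rate on a measurable set, and we derive the exact order of rectifiability together with the smoothness of the density. In particular, if

$$\mu(B(p,r))=f(p)\,\omega_nr^n+O_p(r^{n+2}),\qquad 0<f(p)<\infty,$$

at each point of a set, then that set is $C^2$-rectifiable. We know of no earlier result that gives more than $C^1$ from a pointwise hypothesis of this kind.

## 2 The estimator and what its convergence rate implies

**Motivation.** On a smooth submanifold with second fundamental form $\mathrm{II}$ and mean curvature vector $H=\operatorname{tr}\mathrm{II}$, the leading bias of (1) is a multiple of

$$h^2\Big(\Delta f+\tfrac14\big(2|\mathrm{II}|^2-|H|^2\big)f\Big);$$

see [13] for the geometric term. The geometry enters quadratically, which suggests that a bias of order $h^s$ corresponds to class $C^{1,s/2}$. The formula also shows why a converse is delicate. The geometric term can vanish or be negative, and the density can cancel it. For instance, on a round two-dimensional sphere with the uniform distribution, the bias is zero for all small $h$, however large the curvature is.

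Our proof therefore has two parts. For $s<2$ we show that the equation "bias $=0$", expanded around a plane, has no nontrivial solutions of subquadratic growth. For $s=2$ it does have such solutions, and we show instead that they cannot occur on a set of positive measure. In both parts we must also control the mass at points where nothing is assumed.

**Statement of the theorem.** Let $n>0$ be a real number. Let $K:[0,\infty)\to[0,\infty)$ be Lipschitz and vanish on $[1,\infty)$. Put $\tilde K(z)=\int_0^1K(t)t^{z-1}dt$, and normalize by $n\omega_n\tilde K(n)=1$. To these conditions, which are those of [20], we add

$$K(0)>0,\qquad|\tilde K(z)|\ge c(1+|z|)^{-C}\quad\text{for }n/2\le\operatorname{Re}z\le n+3.\tag{3}$$

The transform of $(1-t^a)_+^b$ is $a^{-1}\mathrm B(z/a,b+1)$. So by Stirling's formula, (3) holds for the triangular, Epanechnikov, biweight, triweight and tricube kernels.

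Fix $0<s\le2$ and take $h_m$ proportional to $m^{-1/(n+2s)}$. Let $S=S(\mu)$ be the set of points $p$ for which there is a number $f(p)\in(0,\infty)$ with

$$\mathrm E\big[(\hat f_m(p)-f(p))^2\big]=O_p\big(m^{-2s/(n+2s)}\big).\tag{4}$$

Here $O_p$ means that the constant may depend on $p$.

**Theorem 2.1.** *Let $\mu$ be any Borel probability measure on $\mathbb R^N$ with $\mu(S)>0$. Then $n$ is an integer, and $\mu$-almost all of $S$ is covered by countably many compact sets $A$ with the following properties.*

*(a) $A$ lies in an $n$-dimensional submanifold of class $C^{1,s/2}$, which is of class $C^2$ when $s=2$. Moreover $\mu|_A=f\,\mathcal H^n|_A$.*

*(b) If $s\ne1$, then $f|_A$ is the restriction of a $C^s$ function on $\mathbb R^N$.*

*(c) At each $p\in A$, the tangent plane $T_p$ satisfies*
$$\int_{B(p,r)}\operatorname{dist}(y-p,T_p)^2\,d\mu(y)=O(r^{n+2+s}).$$

*The same conclusions hold if, in the definition of $S$, (4) is replaced by $\mu(B(p,r))=f(p)\omega_nr^n+O_p(r^{n+s})$.*

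The integral in (c) is over all of $\mu$, including the part outside $S$. For $s=1$, part (b) holds with every smaller exponent. The following elementary theorem shows that (a) cannot be improved.

**Theorem 2.2.** *If $\mu=F\,\mathcal H^n|_M$ near $p\in M$, where $M$ is an $n$-dimensional $C^{1,s/2}$ submanifold, $F\in C^s(\mathbb R^N)$ and $F(p)>0$, then $p\in S$. Moreover, every $C^{1,s/2}$-rectifiable set is contained, up to an $\mathcal H^n$-null set, in $S(\mu)$ for some $\mu$.*

## 3 Preliminary results

Balls are closed, and $B_R$ denotes a ball centered at the origin. For a measure $\lambda$ on $\mathbb R^N$ put

$$G_t\lambda(z)=(4\pi t)^{-n/2}\int e^{-|z-y|^2/4t}\,d\lambda(y).$$

In Section 6 we reduce Theorem 2.1 to the following situation, which we assume until then. We are given an $n$-dimensional $C^1$ submanifold $M$ with tangent planes $T_p$, compact sets $A\subset E\subset M$, and a function $f:E\to[1/L,L]$. They satisfy $\mu|_E=f\mathcal H^n|_E$ and

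$$|G_t\mu(p)-f(p)|\le Lt^{s/2}\qquad(p\in E,\ t>0),\tag{5}$$

$$\lim_{r\to0}\ \sup_{p\in A}\ r^{-n}\big[\mu(B(p,r)\setminus E)+\mathcal H^n(M\cap B(p,r)\setminus E)\big]=0.\tag{6}$$

Constants may depend on these data. By (5), $f$ is continuous and $\mu(B(p,r))\le Cr^n$ for $p\in E$.

For $p_j\in A$ and $r_j\to0$, we use the rescalings

$$\mu_j(D)=\frac{\mu(p_j+r_jD)}{f(p_j)r_j^n},\qquad E_j=\frac{E-p_j}{r_j},\qquad f_j(y)=\frac{f(p_j+r_jy)}{f(p_j)}.$$

Since $M$ is $C^1$, (6) has the following consequence.

**(F)** If $p_j\to p$, then $\mu_j\to\mathcal H^n|_{T_p}$ vaguely, and $E_j\to T_p$ locally in Hausdorff distance. For any planes $V_j\to T_p$, the projection of $E_j\cap B_2$ to $V_j$ covers the unit ball of $V_j$ except for a set of measure $o(1)$.

**Definition 3.1.** *The* excess *at $p\in A$ and scale $r$ is*

$$\begin{aligned}e(p,r)=\min_{V,b}\Big\{&r^{-n-2}\int_{B(p,r)}\operatorname{dist}(y-p,V)^2d\mu(y)+r^2|b|^2\\&+\sup_{y\in E\cap B(p,r)}\Big(r^{-2}\operatorname{dist}(y-p,V)^2+|f(y)-f(p)-b\cdot(y-p)|\Big)\Big\},\end{aligned}$$

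*where $V$ ranges over linear $n$-planes and $b\in V$. We fix a minimizer $(V_{p,r},b_{p,r})$.*

The excess is bounded and Borel in $p$. By (F), it tends to zero uniformly on $A$ as $r\to0$. The main estimate of the paper is the following.

**Theorem 3.1.** *For $\mu$-almost every $p\in A$, $\ \sup_{r>0}r^{-s}e(p,r)<\infty$.*

We prove it in Section 5, and begin here with three lemmas. The distance between two planes is the norm of the difference of their orthogonal projections.

**Lemma 3.1.** *There is $r_0>0$ such that the following holds. If $p,q\in A$ and $B(p,r)\subset B(q,r')$, then*

$$e(p,r)\le C(r'/r)^{n+2}e(q,r').\tag{7}$$

*If also $r'\le4r$ and $r\le r_0$, then*

$$\|V_{p,r}-V_{q,r'}\|^2+r|b_{p,r}-b_{q,r'}|\le Ce(q,r').\tag{8}$$

*Proof.* For (7), use the minimizer at $(q,r')$ as a competitor at $(p,r)$, noting that $p\in E\cap B(q,r')$.

For (8), put $\bar e=e(q,r')$. Both minimizers have cost at most $C\bar e$ at $(p,r)$. By (F), for small $r$ there are $y_1,\dots,y_n\in E\cap B(p,r)$ such that the vectors $2(y_i-p)/r$ are nearly orthonormal. Let $U$ be their span. Both planes are within $C\sqrt{\bar e}$ of $U$. Evaluating at the $y_i$ shows that the component of $r(b_{p,r}-b_{q,r'})$ in $U$ is $O(\bar e)$. Each of the vectors $rb_{p,r}$, $rb_{q,r'}$ has length $O(\sqrt{\bar e})$ and lies in its own plane, so its component in $U^\perp$ is also $O(\bar e)$. $\square$

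**Lemma 3.2.** *Let $\sigma>0$, $p,q\in A$ and $0<r=|p-q|\le r_0$. Suppose that $e(p,\rho)+e(q,\rho)\le\eta(\rho/r)^\sigma$ for all $\rho\le2r$. Then*
$$\|T_p-T_q\|+r^{-1}\operatorname{dist}(q-p,T_p)\le C_\sigma\sqrt\eta.$$
*If $\sigma>1$, then $b(p)=\lim_{\rho\to0}b_{p,\rho}$ exists, as does $b(q)$, and*
$$r|b(p)-b(q)|+|f(q)-f(p)-b(p)\cdot(q-p)|\le C_\sigma\eta.$$

*Proof.* By (F), $V_{p,\rho}\to T_p$ as $\rho\to0$. Summing (8) over dyadic radii gives $\|T_p-V_{p,r}\|\le C\sqrt\eta$ and, if $\sigma>1$, $r|b(p)-b_{p,r}|\le C\eta$. The same holds at $(q,2r)$. Now compare $(p,r)$ with $(q,2r)$ by (8). $\square$

Hypothesis (5) gives no information in the gaps of $E$. The next lemma carries bounds into these gaps. It is a weighted form of observability for the heat equation, and the proof uses the familiar combination of analyticity and an absorption argument in time (see [2]). Let $P_t=e^{t\Delta}$ be the heat semigroup on $\mathbb R^n$, and put

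$$W=W(x,t)=1+(1+|x|^2)/t.$$

**Lemma 3.3.** *There is $\delta=\delta(n)>0$ with the following property. Let $\Omega\subset\mathbb R^n$ be measurable, with $|B_R\setminus\Omega|\le\delta R^n$ for all $R\ge1$. Let $\psi$ be a signed measure on $\mathbb R^n$ whose total variation on $B_R$ grows at most polynomially. If $C_0\ge1$ and $|P_t\psi|\le C_0W^{C_0}$ on $\Omega\times(0,t_0]$, then $|P_t\psi|\le C(n,C_0)e^{W/8}$ on $\mathbb R^n\times(0,t_0]$.*

*Proof.* We first choose $\delta$. Let $h$ be holomorphic near the unit ball of $\mathbb C^n$, with $|h|\le B$ there, where $B\ge1$. Suppose that $|h|\le1$ on the real unit ball outside a set of measure $2^n\delta$. We claim that $|h(0)|\le B^{1/48}$ if $\delta$ is small.

By polar coordinates, some line through $0$ meets the exceptional set in length $O(\delta^{1/n})$, so we may take $n=1$. On the upper and lower half-discs, $\log|h|\le\omega\log B$, where $\omega$ is the harmonic measure of the union of the semicircle and the exceptional set. The mean of $\omega$ over the circle $|z|=\rho$ is less than $1/48$ if first $\rho$ and then $\delta$ is chosen small. The claim follows by subharmonicity.

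Let $D=\sup e^{-W/8}|P_t\psi|$ over $\mathbb R^n\times(0,t_0]$, which is finite. Writing $P_t\psi=P_{t/2}P_{t/2}\psi$ and computing a Gaussian integral, we get

$$|P_t\psi(z)|\le CD\exp\Big(\frac1{4t}+\frac{|z|^2}{2t}\Big),\qquad z\in\mathbb C^n.$$

Fix $(x,t)$, and consider the complex ball of radius $\sqrt{1+|x|^2}$ around $x$. On this ball $|P_t\psi|\le CDe^{3W}$, and on its intersection with $\Omega$ we have $|P_t\psi|\le C_0(5W)^{C_0}$. The claim gives

$$|P_t\psi(x)|\le C_0(5W)^{C_0}\big(C(1+D)\big)^{1/48}e^{W/16}.$$

Hence $D\le C(n,C_0)(1+D)^{1/48}$, which bounds $D$. $\square$

## 4 Blow-up limits and their rigidity

We write $y=(y',y'')\in\mathbb R^n\times\mathbb R^{N-n}$ and identify $\mathbb R^n$ with $\{y''=0\}$. Lebesgue measure on $\mathbb R^n$ is denoted by $dx$, and $u_t=P_tu$. In the next definition, $u$ represents the height of $E$ over a plane, $\phi$ the variation of the density, and $\nu$ the mass that does not follow $E$.

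**Definition 4.1.** *Let $1<\sigma\le2$. A* profile of order $\sigma$ *consists of measurable maps $u:\mathbb R^n\to\mathbb R^{N-n}$, $\phi:\mathbb R^n\to\mathbb R$ and a measure $\nu\ge0$ on $\mathbb R^N$, with the following two properties. First,*
$$|u(x)|^2\le C(1+|x|)^{2+\sigma},\qquad|\phi(x)|\le C(1+|x|)^\sigma,\qquad\nu(B_R)\le CR^{n+2+\sigma}\quad(R\ge1).$$
*Second, there is a smooth function $\Gamma_t(x)$ on $\mathbb R^n\times(0,\infty)$ such that, for almost every $x$ and all $t$,*

$$\Gamma_t=\phi+\frac{|u|^2-2u\cdot u_t}{4t},\qquad(\partial_t-\Delta)\Gamma_t=\frac{P_t|u|^2+G_t\nu}{4t^2}.\tag{9}$$

*The profile is* trivial *if $u$ and $\phi$ are affine and $\nu=0$.*

Parseval's identity for Hermite polynomials reads $P_t|u|^2=\sum_k\frac{(2t)^k}{k!}|\nabla^ku_t|^2$. In terms of $\Phi_t=\Gamma_t+|u_t|^2/4t$, (9) is therefore equivalent to

$$\Phi_t=\phi+\frac{|u-u_t|^2}{4t},\qquad(\partial_t-\Delta)\Phi_t=\frac1{4t^2}\Big(\sum_{k\ge2}\frac{(2t)^k}{k!}|\nabla^ku_t|^2+G_t\nu\Big).\tag{10}$$

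In particular, subtracting affine maps from $u$ and $\phi$ gives another profile.

**Proposition 4.1.** *Let $p_j\in A$, $r_j\to0$ and $\epsilon_j\to0$. Suppose that $r_j^s=o(\epsilon_j^2)$, and that $e(p_j,Rr_j)\le C\epsilon_j^2R^2$ for all $R\ge1$. Rotate so that $V_{p_j,r_j}=\mathbb R^n$, and put $\beta_j=r_jb_{p_j,r_j}/f(p_j)$. To each $y\in E_j$ attach the triple*

$$(x,v,\varphi)=\Big(y',\ \frac{y''}{\epsilon_j},\ \frac{f_j(y)-1-\beta_j\cdot y'}{\epsilon_j^2}\Big).$$

*Then $\beta_j=o(\epsilon_j)$, and the triples are bounded when $y$ is bounded. After passing to a subsequence, there is a profile $(u,\phi,\nu)$ of order $2$ such that:*

*(i) For almost every $x$, the only limit point of triples that lies over $x$ is $(x,u(x),\phi(x))$.*

*(ii) If $1<\sigma<2$ and $\limsup_j\epsilon_j^{-2}e(p_j,Rr_j)\le CR^\sigma$ for all $R\ge1$, then the profile has order $\sigma$.*

*(iii) If the profile is trivial, then $e(p_j,Rr_j)=o(\epsilon_j^2)$ for each fixed $R$.*

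*Proof.* We drop the index from $p_j,r_j,\epsilon_j$. Note that $r/\epsilon\to0$, because $s\le2$. By (F) and $e(p,r)\to0$, in the rotated coordinates $\mu_j\to dx$ and $E_j\to\mathbb R^n$.

*Step 1: Growth.* For $1\le R\le1/\epsilon$, summing (8) over dyadic radii gives

$$\|V_{p,Rr}-V_{p,r}\|\le C\epsilon R,\qquad r|b_{p,Rr}-b_{p,r}|\le C\epsilon^2R.\tag{11}$$

Take $R=\theta/\epsilon$ with $\theta\in(0,1)$ fixed. Then $r|b_{p,Rr}|\le\sqrt{e(p,Rr)}/R=o(\epsilon)$, so $|\beta_j|\le C\theta\epsilon+o(\epsilon)$. As $\theta$ is arbitrary, $\beta_j=o(\epsilon)$.

Put $\alpha_j=\epsilon^{-1}y''\mu_j$ and $\lambda_j=\epsilon^{-2}|y''|^2\mu_j$. For all $R\ge1$,

$$\lambda_j(B_R)\le CR^{n+4},\qquad|v|+|\varphi|\le CR^2\ \text{ on }E_j\cap B_R.\tag{12}$$

For $R\le1/\epsilon$ this follows from (11). For larger $R$ it follows from $\mu_j(B_R)\le CR^n$, $|y''|\le R$, $f_j\le C$ and $|\beta_j|\le\epsilon$.

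By the Cauchy–Schwarz inequality and lower semicontinuity, a subsequence satisfies

$$\alpha_j\to u\,dx,\qquad\lambda_j\to|u|^2dx+\nu,\qquad\text{with }\nu\ge0.$$

Because of the polynomial growth bounds, $G_t\mu_j$, $G_t\alpha_j$ and $G_t\lambda_j$ converge locally smoothly for $t>0$.

*Step 2: Compactness of the bias.* For $x\in\mathbb R^n$, let $\Gamma^j_t(x)=\epsilon^{-2}(G_t\mu_j(x)-1-\beta_j\cdot x)$. Direct differentiation gives

$$(\partial_t-\Delta)\Gamma_t^j=G_t\lambda_j/4t^2.\tag{13}$$

Let $y\in E_j$ have triple $(x,v,\varphi)$. By (5), $G_t\mu_j(y)=f_j(y)+O(r^st^{s/2})$. Taylor's formula in the variable $y''$ then gives, for some $\xi$ on the segment from $x$ to $y$,

$$\Gamma^j_t(x)=\varphi-\frac{v\cdot G_t\alpha_j(x)}{2t}-\frac12\nabla^2G_t\mu_j(\xi)[v,v]+O\big(\epsilon^{-2}r^st^{s/2}\big).\tag{14}$$

Fix $t_0\ge1$. Call a quantity *tame* if it is bounded by $CW^C$ for $t\le t_0$, uniformly in $j$. Let $\pi(y)=y'$, and define

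$$\psi_j=\epsilon^{-2}\big(\pi_\#(e^{-|y''|^2}\mu_j)-(1+\beta_j\cdot x)\,dx\big).$$

For $a\ge0$ and $t\le t_0$ we have $|e^{-a}-e^{-a/4t}|\le a(1+1/4t)e^{-a/4t_0}$. With (12), this shows that $P_t\psi_j-\Gamma_t^j$ is tame on $\mathbb R^n$. It follows that $P_t\psi_j$ is tame on

$$\Omega_j=\pi\big(E_j\cap\{|y''|\le1\}\big)\cup\{|x|\ge\epsilon^{-1/4}\}.$$

On the first set, this follows from (12) and (14). On the second, it follows from $\epsilon^{-2}\le|x|^8$.

If $1\le R\le\epsilon^{-1/4}$, then $Rr\to0$, and by (12) the points of $E_j\cap B_{2R}$ have $|y''|\le C\epsilon^{1/2}\le1$. So (F) gives $\sup_{R\ge1}R^{-n}|B_R\setminus\Omega_j|\to0$. By Lemma 3.3, and since $t_0$ is arbitrary, $\Gamma^j$ is locally bounded on $\mathbb R^n\times(0,\infty)$, uniformly in $j$. By (13) and interior estimates, a subsequence converges locally smoothly. Its limit $\Gamma$ satisfies the second equation in (9).

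*Step 3: The limit equation.* The Hessian term $\nabla^2G_t\mu_j(\xi)[v,v]$ in (14) tends to $-|v|^2/2t$. Thus every limit triple $(x,v,\varphi)$ satisfies

$$\Phi_t(x)=\varphi+|v-u_t(x)|^2/4t\qquad\text{for all }t>0,\tag{15}$$

where $\Phi_t=\Gamma_t+|u_t|^2/4t$. There is a limit triple over every $x$. Hence $\Phi_t$ has polynomial growth in $x$, and $\Phi_t\ge-C(1+|x|^2)$.

The second equation in (10) holds, so $P_{1-t}\Phi_t(0)\le\Phi_1(0)$. Therefore $\Phi_t$ is bounded in $L^1_{loc}$ as $t\to0$. Along some sequence $t\to0$, we then have $t\Phi_t(x)\to0$ and $u_t(x)\to u(x)$ for almost every $x$. At such an $x$, (15) forces $v=u(x)$, and then $\varphi=\Phi_1(x)-|u(x)-u_1(x)|^2/4$. Call this value $\phi(x)$. We have obtained a profile of order $2$ that satisfies (i).

Under the hypothesis of (ii), for each fixed $R$ and large $j$ the right sides in (11) improve to $C\epsilon R^{\sigma/2}$ and $C\epsilon^2R^{\sigma-1}$. This proves (ii).

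Finally, suppose the profile is trivial. Then $\Phi_t=\phi$, and (15) shows that *every* limit triple equals $(x,u(x),\phi(x))$. Since $0\in E_j$, the maps $u$ and $\phi$ are linear. Also

$$\epsilon^{-2}|y''-\epsilon u(y')|^2\mu_j=\lambda_j-2u\cdot\alpha_j+|u|^2\mu_j\to\nu=0.$$

In the rescaled excess, use as competitor the graph of $\epsilon u$ and the projection onto it of $\beta_j+\epsilon^2\nabla\phi$. Since $\beta_j=o(\epsilon)$, every term is $o(\epsilon^2)$. This proves (iii). $\square$

The first step of the next proof, which extracts a quadratic relation from Gaussian averages at large scales, adapts an idea of Preiss [21].

**Proposition 4.2.** *Every profile of order $\sigma<2$ is trivial.*

*Proof. Step 1: Reduction to $\phi=0$ and $|u|^2$ a polynomial.* The growth conditions, (9) and interior estimates give, for $t\ge2$ and $|x|\le\sqrt t$,

$$|\nabla^k\Gamma_t|\le C_kt^{(\sigma-k)/2},\qquad|\nabla^ku_t|\le C_kt^{(2+\sigma-2k)/4}.$$

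As $t\to\infty$ we have $u_t/t\to0$, so $\Gamma_t\to\phi$, while $\nabla^2\Gamma_t\to0$. Hence $\phi$ is affine, and we may assume $\phi=0$.

Let $a_t$ be the affine Taylor polynomial of $u_t$ at $0$. Both $\nabla^2u_t$ and $t\nabla^4\Gamma_t$ tend to zero locally uniformly. So by (9), $|u|^2-2u\cdot a_t$ is a polynomial of degree at most $3$ plus a term that tends to zero in $L^1_{loc}$. Consider the finite-dimensional space spanned by $|u|^2$, the functions $u\cdot a$ with $a$ affine, and the polynomials of degree at most $3$. Write $[\cdot]$ for the class of an element modulo these polynomials. Then

$$[|u|^2]=\lim_{t\to\infty}2[u\cdot a_t].\tag{16}$$

Subspaces are closed, so for some affine $a$ the function $|u-a|^2$ is a polynomial of degree at most $3$. Being nonnegative, it has degree at most $2$. Thus $u$ has linear growth, and $\nabla u_t(0)$ is bounded for $t\ge1$.

Let $U=\{z\in\mathbb R^{N-n}:[u\cdot z]=0\}$. The component of $u$ in $U$ is a polynomial of linear growth. We subtract it, so that $u$ takes values in $U^\perp$. The map $z\mapsto[u\cdot z]$ is injective on $U^\perp$, so by (16), $u_t(0)$ is also bounded. Choose $t_l\to\infty$ such that $a_{t_l}$ converges, and subtract the limit from $u$. By (16), we have arranged that

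$$a_{t_l}\to0,\qquad|u|^2\text{ is a polynomial of degree at most }2,$$

and $u$ still takes values in $U^\perp$. Write $Q(t)=P_t|u|^2(0)=Q_0+Q_1t$.

*Step 2: A concavity property.* For $0<\tau<t$, put $c(\tau,t)=P_\tau(u\cdot u_{t-\tau})(0)$. Let $H_k(t)$ be the component of $\xi\mapsto u(\sqrt{2t}\,\xi)$ in the $k$th Hermite subspace for the standard Gaussian measure. Then $\sum_k\|H_k(t)\|^2=Q(t)$, and Mehler's formula gives

$$c(\tau,t)=\sum_{k\ge0}(\tau/t)^{k/2}\langle H_k(\tau),H_k(t)\rangle.\tag{17}$$

On the other hand, Duhamel's formula for (9) gives

$$\Gamma_t(0)=P_\tau\Gamma_{t-\tau}(0)+\int_{t-\tau}^t\frac{Q(t)+J_t(\theta)}{4\theta^2}d\theta,\qquad J_t(\theta)=(4\pi t)^{-n/2}\int e^{-\frac{|y'|^2}{4t}-\frac{|y''|^2}{4\theta}}d\nu.$$

Since $4(t-\tau)P_\tau\Gamma_{t-\tau}(0)=Q(\tau)-2c(\tau,t)$, we obtain

$$2c(\tau,t)=Q(\tau)-4(t-\tau)\Gamma_t(0)+\frac\tau tQ(t)+(t-\tau)\int_{t-\tau}^t\frac{J_t(\theta)}{\theta^2}d\theta.\tag{18}$$

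The first three terms are affine in $\tau$. The last has second derivative $-J_t'(t-\tau)/(t-\tau)\le0$. Hence $c(\cdot,t)$ is concave on $(0,t)$. Also $c(\tau,t)\to Q(t)$ as $\tau\to t$.

*Step 3: $|u|$ is constant.* Fix $\tau$ and let $t=t_l\to\infty$ in (17). The terms $k=0,1$ tend to zero because $a_{t_l}\to0$. The remaining terms sum to at most $(\tau/t)\sqrt{Q(\tau)Q(t)}$ in absolute value, which also tends to zero. So $c(\tau,t_l)\to0$. By concavity,

$$c(2,t_l)-c(1,t_l)\ge\frac{Q(t_l)-c(1,t_l)}{t_l-1}\to Q_1.$$

Thus $\Delta|u|^2=Q_1\le0$, and the nonnegative quadratic polynomial $|u|^2$ is constant.

*Step 4: The constant is zero.* Suppose not. Multiplying $u$ by a constant and $\nu$ by its square, we may assume $|u|=1$. Then $\nabla u_t(0)\to0$, so (16) gives $H_0(t)=u_t(0)\to0$ as $t\to\infty$. By (17), $c(0+,t)\to0$.

By (9), $|4t\Gamma_t|\le3$. Taking $\tau=t/2$ in (18) gives $J_t(t/2)\le C$, and hence $J_t(t)\le2^{n/2}J_{2t}(t)\le C$. Differentiating (18) now gives $\partial_\tau c(0+,t)\le C/t$. By concavity, for each fixed $\rho\in(0,1)$,

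$$\rho-o(1)\le c(\rho t,t)\le C\rho+o(1)\qquad(t\to\infty).\tag{19}$$

The upper bound and (17) give $\langle H_1(\rho t),H_1(t)\rangle\le C\sqrt\rho+o(1)$. This implies $\liminf_{t\to\infty}\|H_1(t)\|=0$. Indeed, suppose that $\|H_1(t)\|\ge\gamma>0$ for all large $t$, and choose $\rho$ with $C\sqrt\rho<\gamma^2/4$. The vectors $H_1(\rho^it)$, $0\le i\le I$, lie in the unit ball of a fixed finite-dimensional space. If $I=I(\gamma)$ is large, two of them are within $\gamma/2$ of each other. Their inner product is at least $\gamma^2/2$, which is impossible for large $t$.

No nonzero element of the second Hermite subspace has constant modulus. By compactness, there is $\kappa<1$ such that $\|H\|_{L^1}\le\kappa\|H\|_{L^2}$ on this subspace. Since $|u|=1$, we have $\|H_2(t)\|^2\le\|H_2(t)\|_{L^1}$, and so $\|H_2(t)\|\le\kappa$ for all $t$.

Now let $t\to\infty$ along a sequence on which $H_1(t)\to0$. The lower bound in (19) and (17) give $\rho\le\kappa^2\rho+\rho^{3/2}$, which is false for small $\rho$. Therefore $u=0$. Then $\Gamma=0$, and (9) gives $\nu=0$. $\square$

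Nontrivial profiles of order $2$ do exist. One example is $n=2$, $u=|x|^2$, $\phi=0$, $\nu=0$, which comes from the sphere. For such profiles we prove an inequality instead. For a scalar or vector valued $C^1$ map $w$, define a distribution $\mathcal D(w)$ by

$$\langle\mathcal D(w),\chi\rangle=\sum_{i,k}\int(\partial_{ik}\chi-\delta_{ik}\Delta\chi)\,\partial_iw\cdot\partial_kw\,dx.$$

For $w\in C^{1,1}$ this equals $|\Delta w|^2-|\nabla^2w|^2$, a classical null Lagrangian (see [3]). The matrix $\partial_{ik}\chi-\delta_{ik}\Delta\chi$ is divergence free. So for $\tilde w\in C^{1,1}$ and $z=w-\tilde w$,

$$|\langle\mathcal D(w)-\mathcal D(\tilde w),\chi\rangle|\le C\int|\nabla^2\chi|\big(|\nabla z|^2+|z||\nabla^2\tilde w|\big)dx.\tag{20}$$

For the same reason, $\mathcal D(w)$ is unchanged when an affine map is added to $w$.

**Lemma 4.1.** *Let $(u,\phi,\nu)$ be a profile of order $2$, with $u$ and $\phi$ of class $C^1$ on $B_2$. Let $\chi\ge0$ be smooth, supported in $B_{3/2}$ and positive on $B_1$. Put*
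$$X=\big\langle\tfrac14\mathcal D(u)-\Delta\phi,\chi\big\rangle,\qquad Y=-\langle\mathcal D(\phi),\chi\rangle.$$
*Then $X\ge0$. If $X=0$, then $Y\ge0$. If $X=Y=0$, then the profile is trivial.*

*Proof.* The two equations in (10) give

$$\partial_t\Phi_t=\frac{(u_t-u)\cdot\Delta u_t}{2t}-\frac{|u_t-u|^2}{4t^2}\le\frac14|\Delta u_t|^2,\qquad(\partial_t-\Delta)\Phi_t\ge\frac12|\nabla^2u_t|^2.$$

Combining them,

$$\tfrac14\mathcal D(u_t)-\Delta\Phi_t\ge\tfrac14|\nabla^2u_t|^2.\tag{21}$$

As $t\to0$, we have $u_t\to u$ in $C^1$ and $\Phi_t\to\phi$ uniformly, on compact subsets of the interior of $B_2$. Thus $\frac14\mathcal D(u)-\Delta\phi$ is a nonnegative distribution there, and $X\ge0$.

Suppose $X=0$. Then this distribution vanishes inside $B_1$, and by (21), $u$ is affine there. After subtracting an affine map, we have $u=0$ and $\Delta\phi=0$ inside $B_1$. By (9), $\Gamma_t=\phi$ there, and so $P_t|u|^2+G_t\nu=0$ there. The Gaussian is positive, so $u=0$ and $\nu=0$ everywhere. Now (9) says that $\phi$ is harmonic on $\mathbb R^n$, so it is a polynomial of degree at most $2$. Hence $Y=|\nabla^2\phi|^2\int\chi$, which proves the last two assertions. $\square$

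## 5 Decay of the excess

Below the quadratic order, we use a compactness argument of the kind familiar from the regularity theory of minimal surfaces.

**Lemma 5.1.** *Let $0<\sigma\le s$ and $\sigma<2$. There is a constant $C$ with the following property. If $p\in A$, $0<d\le1$, $\eta\ge d^s$, and $e(p,r)\le\eta(r/d)^2$ for all $r\ge d$, then $e(p,r)\le C\eta(r/d)^\sigma$ for all $r\le d$.*

*Proof.* By (7), it suffices to consider the radii $2^{-k}d$. If the lemma fails, then for each $j$ there are $p_j,d_j,\eta_j$ as in the hypothesis, and a largest radius $r_j$ of this form with

$$e(p_j,r_j)>\epsilon_j^2:=j\,\eta_j(r_j/d_j)^\sigma.$$

By (7), $r_j/d_j\to0$. Hence $r_j\to0$ and $\epsilon_j\to0$. Also $\epsilon_j^2\ge jr_j^s$.

By maximality and (7), $e(p_j,Rr_j)\le C\epsilon_j^2R^\sigma$ for $1\le R\le d_j/r_j$. For larger $R$, the hypothesis gives $e(p_j,Rr_j)\le\epsilon_j^2R^2$. Proposition 4.1 yields a profile of order $\max(\sigma,3/2)$, which is trivial by Proposition 4.2. Then $e(p_j,r_j)=o(\epsilon_j^2)$ along a subsequence, a contradiction. $\square$

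**Proof of Theorem 3.1.** For $s<2$, apply Lemma 5.1 with $\sigma=s$, $d=1$ and $\eta=1+\sup e$.

Let $s=2$, and suppose the theorem fails. After shrinking $A$, we may assume that $\mu(A)>0$ and that $\sup_rr^{-2}e(p,r)=\infty$ at every $p\in A$. We will show that the quantities $X$ and $Y$ of Lemma 4.1 average to zero over the scales at which the excess first becomes large.

Fix $p_0$ in the support of $\mu|_A$, and choose coordinates with $T_{p_0}=\mathbb R^n$. Near $p_0$, $M$ is the graph of a $C^1$ map $g$ with $|\nabla g|\le1$. Write $\bar x=(x,g(x))$. For large $k$, let $A'=A'_k$ be the projection of $A\cap B(p_0,1/k)$ to $\mathbb R^n$. This is a compact set of positive measure. Let $\Lambda$ be a large parameter. The constants below are independent of $k$ and $\Lambda$.

*Step 1: Stopping radii.* For $x\in A'$, let $\rho(x)$ be the largest $r\in2^{\mathbb Z}$ with $e(\bar x,r)>\Lambda r^2$. Put

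$$d(x)=\sup_{y\in A'}\big(\rho(y)-|x-y|/100\big).$$

Then $d\ge\rho>0$, and $d$ is $\frac1{100}$-Lipschitz. The excess is bounded and tends to zero uniformly, so $\Lambda\max d^2\to0$ as $\Lambda\to\infty$. By (7),

$$e(\bar x,r)\le C\Lambda r^2\qquad\text{for }r\ge d(x).\tag{22}$$

Choose a maximal family of points $x_i\in A'$ for which the balls $B(x_i,d_i/5)$ are disjoint, where $d_i=d(x_i)$. The family is finite, and the interiors of the balls $D_i=B(x_i,d_i)$ cover $A'$. The balls $2D_i$ have bounded overlap, and any two that meet have comparable radii. Since $A'$ is compact,

$$\sum_i|2D_i\setminus A'|\to0\qquad\text{as }\Lambda\to\infty.\tag{23}$$

Call $i$ a *peak* if $D_i$ contains a point $y\in A'$ with $d(y)\le2\rho(y)$. For a peak, the definition of $\rho(y)$ and (7) give

$$e(\bar x_i,4d_i)\ge c\Lambda d_i^2.\tag{24}$$

If $d(y)>2\rho(y)$, there is $y_1\in A'$ with $\rho(y_1)>2\rho(y)$ and $|y-y_1|\le100\rho(y_1)$. Iterating from any $y\in A'$, we reach a point $y_*$ with $d(y_*)\le2\rho(y_*)$ and $|y-y_*|\le200\rho(y_*)$. So the balls $300D_i$, taken over the peaks, cover $A'$. With (23), this gives, for large $\Lambda$,

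$$\sum_{\text{peaks}}d_i^n\ge c|A'|\ge c'\sum_id_i^n.\tag{25}$$

*Step 2: Two extensions.* By Lemma 5.1 with $d=1$, we have $e(p,r)\le Cr^{3/2}$ on $A$. Thus $b(p)$ exists and is bounded on $A$, by (8). On $A'$ define

$$w(x)=(w^1(x),w^2(x))=\Big(\frac{g(x)}{\sqrt\Lambda},\ \frac{f(\bar x)}{\Lambda f(p_0)}\Big).$$

Assign to $w$ a gradient at $x$, using $\nabla g(x)$ for $g$ and $(I,\nabla g(x))^\top b(\bar x)$ for $x\mapsto f(\bar x)$. Let $\ell_x$ be the resulting affine Taylor polynomial.

By (22) and Lemma 5.1, $e(\bar x,r)\le C\Lambda r^{3/2}(d(x)+r)^{1/2}$ for all $r$. Lemma 3.2 then gives, for $x,y\in A'$ and $r=|x-y|$,

$$|\nabla w(x)-\nabla w(y)|+r^{-1}|w(y)-\ell_x(y)|\le C\sqrt{r(d(x)+r)}.\tag{26}$$

Extend $w$ to $\mathbb R^n$ by Whitney's operator [24, Chapter VI]. On a ball $B(x,r)$ with $x\in A'$, this operator and its Hölder estimate use only the data on $A'\cap B(x,Cr)$. So by (26), the functions

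$$w_i(\xi)=d_i^{-2}(w-\ell_{x_i})(x_i+d_i\xi)$$

are bounded in $C^{1,1/2}(B_2)$.

For two distinct centers $x_i$, the right side of (26) is at most $Cr$. Whitney's theorem, applied to the finite set of centers, gives a map $\tilde w$ with $\|\tilde w\|_{C^{1,1}}\le C$ that has Taylor polynomial $\ell_{x_i}$ at each $x_i$. Consequently

$$|w-\tilde w|+d_i|\nabla(w-\tilde w)|\le Cd_i^2\qquad\text{on }2D_i.\tag{27}$$

*Step 3: The averages vanish.* Take smooth functions $\chi_i\ge0$ supported in $\frac32D_i$, with $\chi_i\ge c$ on $D_i$ and $|\nabla^l\chi_i|\le C_ld_i^{-l}$, whose sum $\chi$ equals $1$ on $\bigcup D_i$. Define

$$X_i=d_i^{-n}\big\langle\tfrac14\mathcal D(w^1)-\Delta w^2,\chi_i\big\rangle,\qquad Y_i=-d_i^{-n}\langle\mathcal D(w^2),\chi_i\rangle,\qquad Z_i=d_i^{-n}|2D_i\setminus A'|.$$

By scaling, $X_i$ and $Y_i$ are the same pairings formed with $w_i$ and $\chi_i(x_i+d_i\,\cdot)$, without the factor $d_i^{-n}$. So all three numbers are bounded. We claim that, for fixed $k$,

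$$\sum d_i^nX_i\to0,\qquad\sum d_i^nY_i\to0,\qquad\sum d_i^nZ_i\to0\qquad(\Lambda\to\infty).\tag{28}$$

The third statement is (23). The first two sums are pairings with $\chi$, and $\nabla^2\chi$ vanishes on $A'$. By (20), (23) and (27), replacing $w$ by $\tilde w$ changes them by $o(1)$.

Any sequence $\Lambda\to\infty$ has a subsequence along which $\tilde w$ converges in $C^1_{loc}$ to some $\tilde w_\infty\in C^{1,1}$. The functions $\mathcal D(\tilde w^1)$, $\mathcal D(\tilde w^2)$ and $\Delta\tilde w^2$ then converge as distributions to the corresponding functions of $\tilde w_\infty$. They are bounded, so they also converge weak-$*$ in $L^\infty$. By (27) and the definition of $w$, $\tilde w_\infty$ vanishes on $A'$. Hence its Hessian vanishes almost everywhere on $A'$. Since $\chi\to\mathbf 1_{A'}$ in $L^1$, (28) follows.

For each $k$, now choose $\Lambda=\Lambda_k\ge k$ so large that (25) holds and the three sums in (28) are at most $|A_k'|/k$ in absolute value.

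*Step 4: The limits are profiles.* Consider indices $i=i(k)$, along any sequence $k\to\infty$, such that $(X_i,Y_i,Z_i)\to(X,Y,0)$. By (22), Proposition 4.1 applies with center $\bar x_i$, radius $d_i$ and $\epsilon=\sqrt{\Lambda_k}\,d_i$. Let $(u,\phi,\nu)$ be the resulting profile. We may assume that $w_i\to w_\infty$ in $C^1(B_2)$, and that the rescaled functions $\chi_i$ converge smoothly.

We claim that $w_\infty-(u,\phi)$ is affine on $B_2$. Since $\bar x_i\to p_0$, the rotations used in Proposition 4.1 can be taken to tend to the identity. Let $\xi\in B_2$ with $x_i+d_i\xi\in A'$, and let $(x,v,\varphi)$ be the triple of the corresponding point of $E$. Undoing the rotation shows that $x$ is a linear function of $\xi$, tending to the identity, plus $O(\epsilon)$. It also shows that $w_i^1(\xi)$ is an affine function of $\xi$ plus $v+o(1)$. Because the vector $\beta$ of Proposition 4.1 is $o(\epsilon)$ and $f(\bar x_i)\to f(p_0)$, the value $w^2_i(\xi)$ is an affine function of $\xi$ plus $\varphi+o(1)$.

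These points $\xi$ become dense in $B_2$, because $Z_i\to0$. The affine functions are therefore bounded, and they converge along a subsequence. The claim follows from Proposition 4.1(i).

Thus $X$ and $Y$ are the numbers in Lemma 4.1. So $X\ge0$, and $X=0$ implies $Y\ge0$. If the indices $i(k)$ are peaks, then the profile is nontrivial, by (24) and Proposition 4.1(iii). In that case $X$ and $Y$ cannot both vanish.

*Step 5: Contradiction.* Choose $i$ at random with probability proportional to $d_i^n$. Let $\Pi_k$ be the law of $(X_i,Y_i,Z_i,\mathbf 1_{i\text{ is a peak}})$, and let $\Pi$ be a weak limit point of these laws. Under $\Pi$ the first three coordinates have mean zero. By (25), the fourth equals $1$ with positive probability.

Since $Z\ge0$, we have $Z=0$ on the support of $\Pi$. Each point of the support is a limit of quadruples with indices $i(k)$, so Step 4 applies to it. Hence $X\ge0$ on the support, which forces $X=0$ there. Then $Y\ge0$ on the support, which forces $Y=0$ there. By Step 4, the fourth coordinate vanishes on the support. This is a contradiction. $\square$

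## 6 Bias, variance and smoothness

Write $K_h\mu(p)=h^{-n}\int K(|y-p|/h)\,d\mu(y)$, so that $\mathrm E\hat f_m(p)=K_{h_m}\mu(p)$.

**Lemma 6.1.** *Condition (4) holds at $p$ if and only if $K_h\mu(p)=f(p)+O(h^s)$ for $h>0$. It implies that $G_t\mu(p)=f(p)+O(t^{s/2})$ for $t>0$.*

*Proof.* The variance of $\hat f_m(p)$ is at most $\|K\|_\infty K_{h_m}\mu(p)/(mh_m^n)$, so the bias bound implies (4).

Conversely, (4) gives the bias bound at $h=h_m$. Since $K(0)>0$, it follows that $\mu(B(p,r))\le Cr^n$. Since $K$ is Lipschitz, we then have $|K_h\mu(p)-K_{h_m}\mu(p)|\le C/m\le Ch^s$ for $h_{m+1}\le h\le h_m$. For large $h$ the bias bound is trivial.

Let $\zeta$ be the inverse Mellin transform of $2^{z-1}\Gamma(z/2)/\tilde K(z)$. By (3) and Stirling's formula, $|\zeta(a)|\le C\min(a^{-n/2},a^{-n-3})$. Comparing Mellin transforms gives

$$e^{-r^2/4}=\int_0^\infty K(r/a)\zeta(a)\frac{da}a\quad(r>0),\qquad\int_0^\infty a^n\zeta(a)\frac{da}a=(4\pi)^{n/2}.$$

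As $\mu$ has no atom at $p$,

$$G_{h^2}\mu(p)-f(p)=(4\pi)^{-n/2}\int_0^\infty\big(K_{ah}\mu(p)-f(p)\big)a^n\zeta(a)\frac{da}a=O(h^s).\qquad\square$$

**Proof of Theorem 2.1.** For integers $L\ge1$, let $S_L$ be the set of points at which the inequality in (5) holds for all $t>0$, with some $f(p)\in[1/L,L]$. These sets are closed, and they cover $S$ by Lemma 6.1. They also cover $S$ in the version for balls, because the Gaussian is a mixture of indicator functions of balls.

By Karamata's Tauberian theorem [11, XIII.5], $\mu(B(p,r))/(\omega_nr^n)\to f(p)$ on $S_L$. By the density theorem, $\mu|_{S_L}$ has the same limit almost everywhere. The theorems of Marstrand and Preiss quoted in Section 1 show that $n$ is an integer, and that $\mu|_{S_L}$ is carried by countably many $C^1$ submanifolds $M$ of dimension $n$. Differentiation of measures [18, Chapters 2 and 6] gives $\mu=f\mathcal H^n$ on $S_L\cap M$. By inner regularity, the density theorem and Egorov's theorem, almost all of $S$ is covered by countably many sets $A$ as in Section 3.

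By Theorem 3.1, we may subdivide further, so that $e(p,r)\le Cr^s$ on $A$, and $A$ is a small compact subset of the graph of a $C^1$ map $g$. Summing (8) gives $\|V_{p,r}-T_p\|\le Cr^{s/2}$, which proves (c).

Lemma 3.2 with $\eta=Cr^s$ verifies the hypotheses of Whitney's extension theorem for $g$ in the class $C^{1,s/2}$. If $s>1$, it also verifies them for $f$ in the class $C^{1,s-1}$. If $s<1$, summing (8) from $r$ up to $r_0$ gives $|b_{p,r}|\le Cr^{s-1}$. So $f$ is $s$-Hölder on $A$, and it extends to $\mathbb R^N$ with the same exponent.

Finally, let $s=2$. A $C^{1,1}$ map on $\mathbb R^n$ agrees with a $C^2$ map outside a set of arbitrarily small measure [10, 3.1.15]. Apply this to the extensions of $g$ and of $x\mapsto f(x,g(x))$, and subdivide once more. $\square$

**Proof of Theorem 2.2.** Write $M$ near $p$ as a graph over $T_p$, with $|\nabla g(x)|\le C|x|^{s/2}$. The area element is $1+O(|x|^s)$, and the distance to $p$ is $|x|(1+O(|x|^s))$. The density is $F(p)$ plus a linear function of $x$ plus $O(|x|^s)$. The linear term integrates to zero against $K(|x|/h)$, and $K$ is Lipschitz. Hence $K_h\mu(p)=F(p)+O(h^s)$, and Lemma 6.1 gives the first assertion. This bias bound also holds when $F(p)=0$.

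For the second assertion, cover almost all of the given set by sets $M_i\cap\{F_i>0\}$. Here $M_i$ is a $C^{1,s/2}$ submanifold, $F_i\ge0$ is smooth, $M_i\cap\operatorname{supp}F_i$ is compact, and $\mu_i=F_i\mathcal H^n|_{M_i}$ is a probability measure. Put $f_i=F_i\mathbf 1_{M_i}$. By the first part,

$$C_i(p)=f_i(p)+\sup_{h>0}h^{-s}|K_h\mu_i(p)-f_i(p)|$$

is finite at every $p\in\mathbb R^N$. Let $\tau=\sum2^{-i}\mu_i$, and choose $0<a_i\le2^{-i}$ with $\tau\{a_iC_i>2^{-i}\}\le2^{-i}$. By the Borel–Cantelli lemma, $\sum a_iC_i<\infty$ at $\tau$-almost every point. Lemma 6.1 now shows that the probability measure proportional to $\sum a_i\mu_i$ has the required property. $\square$

## 7 Conclusion and future work

We have determined the geometry behind the pointwise convergence rates of the submanifold density estimator. Up to null sets, the rate $m^{-2s/(n+2s)}$ can hold precisely on sets that are rectifiable of class $C^{1,s/2}$. In particular, if a distribution gives zero mass to every $n$-dimensional $C^2$ submanifold, then the rate (2) of Ozakin and Gray fails at almost every data point, whatever positive value is proposed for the density.

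Two questions remain open. Condition (3) is used only in Lemma 6.1, and we do not know whether its Mellin part can be dropped. Also, kernels that change sign can reach orders $s>2$. Formally, the bias then involves products of the curvature with its derivatives, and we do not know which smoothness these faster rates force.
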